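\documentclass[12pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{rem}{Remark}

\newcommand{\eqdf}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{High Demands in Undirected Networks:\\
Oblivious Routing along $(2+\eps)$-Approximate Maximum Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the treatment of high demands by Even and Medina, each request is
confined to a polytope: the flows that can carry its whole demand while
exceeding no capacity by more than a factor $\mu$. We ask how much this
confinement loses against unrestricted fractional flow, when each demand
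is at most the minimum cut between its endpoints.

In undirected networks with $n$ nodes there is a threshold at $\mu=2$.
The worst-case loss is $\Theta(n)$ for fixed $1\le\mu<2$. It is
$O(\log^2 n\log\log n)$ at $\mu=2$, and between $\Omega(\log n)$ and
$O(\log n\log\log n)$ for fixed $\mu>2$. Above the threshold the flows
can be chosen in advance: for $0<\eps\le1$, every undirected network has
an $O(\eps^{-2}\log n\log\log n)$-competitive oblivious routing in which
the flow of each pair is a scaled $(2+\eps)$-approximate maximum flow.

As an application we obtain a deterministic online all-or-nothing
algorithm for undirected networks that violates no capacity and is
$O(\log^2 n\log\log n)$-competitive against the fractional optimum. It
requires that benefits per unit of demand lie in a known polynomial
range, and that each demand is smaller than its minimum cut by a suitable
logarithmic factor.
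\end{abstract}

\paragraph{Keywords.}
Multi-commodity flow, oblivious routing, multiroute flow, online algorithms.

\section{Introduction}
Even and Medina~\cite{EM} gave an online all-or-nothing algorithm for
flow requests whose demands may exceed the edge capacities. Its basic
object is a polytope $\Pi_j(\mu)$ attached to the $j$th request. The
polytope consists of the unit flows that, when multiplied by the demand
$d_j$, load each edge to at most $\mu$ times its capacity.

Their packing program takes the flow of each request from $\Pi_j(1)$,
even if it serves only a small fraction of that request. It is therefore
more restrictive than the ordinary multi-commodity flow program. If $d_j$
equals the minimum cut, the request must be shaped like a maximum flow,
and this may force long detours. We ask what the restriction costs, and
how the cost depends on $\mu$.

The question can also be put without requests. Call a unit flow
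\emph{$\mu$-spread} if it is a scaled copy of a feasible flow whose value
is at least $1/\mu$ times the maximum. Can a feasible multi-commodity
flow be rerouted, with small congestion, so that every commodity is
$\mu$-spread?

\paragraph{Our Contribution.}
In undirected networks the answer changes at $\mu=2$. For fixed $\mu<2$,
congestion $\Omega(n)$ may be necessary. For $\mu=2$, congestion
$O(\log^2n\log\log n)$ suffices. For fixed $\mu>2$, congestion
$O(\log n\log\log n)$ suffices, and one choice of flows works for all
traffic matrices. The last bound is optimal up to the factor
$\log\log n$. The capacities are arbitrary, and each pair is measured
against its own minimum cut. In directed networks, congestion
$\Omega(n/\mu)$ may be necessary for every $\mu$.

We apply the result to online routing in undirected networks. The usual
assumption that demands are small compared with every \emph{edge} can be
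replaced by the assumption that each demand is small, by the same
logarithmic order, compared with its \emph{minimum cut}. The competitive
ratio grows by a factor $O(\log n\log\log n)$.

We end with two extensions. For equal demands and fixed $\mu>2$, the
worst-case loss of the packing program is exactly $\Theta(\log n)$. With
unit capacities, a pair of connectivity $\lambda$ can be routed on
$\lceil\lambda/2\rceil$-tuples of edge-disjoint paths with
polylogarithmic congestion.

\subsection{Previous Work}
\paragraph{Throughput Maximization.}
The online algorithm of Awerbuch, Azar and Plotkin~\cite{AAP} has a
logarithmic competitive ratio when all demands are logarithmically
smaller than the least capacity. Even and Medina~\cite{EM} allow high
demands in directed networks with polynomially bounded benefits and
capacities. They achieve a constant ratio against the all-or-nothing
optimum with augmentation $O(\log n)$. Offline, Chaturvedi et
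al.~\cite{CCL} round the same packing program with congestion
$O(\log n/\log\log n)$. Neither guarantee is relative to the ordinary
fractional optimum. Chekuri, Khanna and Shepherd~\cite{CKS} prove a
polylogarithmic gap between that optimum and all-or-nothing flow in
undirected networks, for demands that do not exceed the capacities.

\paragraph{Oblivious Routing.}
R\"acke~\cite{Ra} proved that every undirected network has an
$O(\log n)$-competitive oblivious routing. Azar et al.~\cite{ACFKR}
compute an optimal oblivious routing by linear programming. We know of no
earlier routing for general undirected networks that is both
polylogarithmically competitive and $O(1)$-spread.

\paragraph{Multiroute Flows.}
An $h$-route flow is a nonnegative combination of $h$-tuples of
edge-disjoint paths~\cite{Ki}. The earlier work closest to our question is
that of Bruhn et al.~\cite{BCHKS}, who compare ordinary and $h$-route
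flows between $h$-connected pairs under uniform capacities. The ratio is
at most $2(1-1/h)$ for a single source and $h\ge2$, but for general pairs
it can be linear in the number of commodities. Our results show that the
ratio becomes polylogarithmic once the pairs are $(2h-1)$-connected. A
separate line of work approximates multiroute \emph{cuts}
\cite{BC,CMVZ,GSS}. We borrow its idea of exempting a bounded amount of
capacity from each cut during region growing.

\subsection{Approaches for Spreading a Flow}
Routing each pair along a maximum flow gives $\mu=1$. On a cycle this
sends half of the traffic between neighbors the long way around.

An $\alpha$-competitive oblivious routing is $\alpha$-spread, because a
single pair may send as much as its minimum cut. R\"acke's theorem thus
gives $\mu=O(\log n)$. Used in our online algorithm, this would require
the demands to be smaller by a second logarithmic factor. Mixing the two
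routings does not help: to make $\mu$ constant by this argument, most of
the weight must go to the maximum flows.

Packing spanning trees~\cite{NW} gives $\mu=2$ when all pairs have the
same connectivity. An arbitrary packing, however, may stretch most edges
by a linear factor.

\subsection{Techniques}
As in~\cite{Ra}, a minimax argument reduces the task to routing cheaply
under given edge lengths. We measure a pair by the \emph{marginal cost}
of its min-cost flow at a value slightly below half its minimum cut. We
split the network recursively along level sets of the corresponding dual
potentials.

Each split cuts edges of two kinds. The first kind is paid for by the
region-growing method of Seymour~\cite{Se} and Even et al.~\cite{ENRS}.
The second kind may have negligible length, but its capacity is less than
half the connectivity of the separated pair. Every split adds a part
whose boundary is at least that connectivity, and an edge lies on only
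two boundaries. So the second kind is a bounded fraction of the whole
cut. This count is the source of the threshold.

In R\"acke's routing, each cluster has one center. A single center may be
poorly connected to a pair that has to use it. We give each cluster
several \emph{portals}, selected from a Gomory--Hu tree.

\section{Problem Definition}
\paragraph{The Network.}
Unless stated otherwise, $G=(V,E)$ is connected and undirected, with
$n\ge3$ nodes and capacities $c_e>0$. Parallel edges are allowed and
loops are not. We write $c(\delta(S))$ for the capacity of the edges with
exactly one end in $S$. Let $\lambda(u,v)$ be the capacity of a minimum
$u$--$v$ cut, with $\lambda(v,v)=\infty$. Recall that
\begin{equation}\label{eq:ultra}
\lambda(u,w)\ge\min\{\lambda(u,v),\lambda(v,w)\}.
\end{equation}

\paragraph{The Input.}
A request $r_j=(s_j,t_j,d_j,b_j)$ has distinct endpoints $s_j,t_j$, a
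demand $d_j>0$ and a benefit $b_j>0$. It is \emph{feasible} if
$d_j\le\lambda(s_j,t_j)$.

\paragraph{Terminology.}
A \emph{unit flow} $g$ between two nodes is a probability distribution on
the simple paths between them, and $g(e)$ is the probability that $e$ is
used. A \emph{traffic matrix} $M$ assigns an amount $M_{uv}\ge0$ to each
unordered pair of distinct nodes. It is \emph{routable} if all these
amounts can be sent simultaneously within the capacities. A
\emph{routing} $f$ assigns a unit flow $f_{uv}$ to each pair. Its
\emph{congestion} on $M$ is $\max_e\sum_{uv}M_{uv}f_{uv}(e)/c_e$. It is an
\emph{$\alpha$-competitive oblivious routing} if its congestion is at
most $\alpha$ on every routable matrix.

\begin{definition}[\cite{EM}]
$\Pi_j(\mu)$ is the set of unit $s_j$--$t_j$ flows $g$ with
$g(e)\le\mu c_e/d_j$ for all $e$.
\end{definition}

\begin{definition}
A unit $u$--$v$ flow $g$ is \emph{$\mu$-spread} if
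$g(e)\le\mu c_e/\lambda(u,v)$ for all $e$. A routing is $\mu$-spread if
all its flows are.
\end{definition}

\paragraph{The Objective.}
For $1\le\mu\le\infty$, let
\[
\LP(\mu)\eqdf\max\Big\{\sum_jb_jy_j\;:\;0\le y_j\le1,\;\;g_j\in\Pi_j(\mu),\;\;
\sum_jy_jd_jg_j(e)\le c_e\text{ for all }e\Big\}.
\]
Then $\LP(1)$ is the undirected version of the packing program
of~\cite{EM}, and $\LP(\infty)$ is the ordinary \emph{fractional
optimum}. We wish to bound $\Gamma(n,\mu)$, the supremum of
$\LP(\infty)/\LP(\mu)$ over all networks with at most $n$ nodes and all
finite nonempty sets of feasible requests.

\begin{observation}\label{obs:gap}
If every routable matrix in $G$ has a $\mu$-spread routing of congestion
at most $\alpha$, where $\alpha\ge1$, then
$\LP(\infty)\le\alpha\LP(\mu)$ for feasible requests in $G$.
\end{observation}
\begin{proof}
The amounts $y_jd_j$ of a fractional optimum form a routable matrix. A
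$\mu$-spread $s_j$--$t_j$ flow lies in $\Pi_j(\mu)$. Hence $y/\alpha$,
with the flows of the routing, is feasible for $\LP(\mu)$.
\end{proof}

\subsection{The Main Result}
\begin{theorem}[\textbf{Main Result}]\label{thm:main}
Let $G$ be an undirected network with $n$ nodes.
\begin{enumerate}
\item For every $\eps\in(0,1]$, $G$ has a $(2+\eps)$-spread oblivious
routing that is $O(\eps^{-2}\log n\log\log n)$-competitive.
\item Every routable matrix has a $2$-spread routing, which may depend on
the matrix, of congestion $O(\log^2n\log\log n)$.
\item $G$ has a $1$-spread oblivious routing that is $(n-1)$-competitive.
\end{enumerate}
The same upper bounds hold for $\Gamma(n,2+\eps)$, $\Gamma(n,2)$ and
$\Gamma(n,1)$. Conversely, $\Gamma(n,\mu)\ge(1-\mu/2)(n-1)$ for
$1\le\mu<2$, and $\Gamma(n,\mu)=\Omega(\log n)$ for every fixed
$\mu\ge2$. Both lower bounds hold with equal demands.
\end{theorem}

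By Observation~\ref{obs:gap}, the lower bounds also apply to the
congestion of $\mu$-spread routings, even those that depend on the
matrix. We do not know whether the factor $\log\log n$ in Part~1 is
needed, or whether Part~2 can be made oblivious.

In the online problem, each request must be fully served or rejected when
it arrives. An algorithm is \emph{monotone} if it never retracts flow.

\begin{theorem}\label{thm:online}
Assume that $G$ is undirected and that $1\le b_j/d_j\le\rho$ for a known
$\rho$. Let $\Lambda\eqdf1+\log_2(1+2n\rho)$. There are deterministic,
monotone, all-or-nothing online algorithms with the following guarantees
against $\LP(\infty)$.
\begin{enumerate}
\item If $d_j\le\lambda(s_j,t_j)/(8\Lambda)$ for all $j$, the competitive
ratio is $O(\Lambda\log n\log\log n)$ and no capacity is violated.
\item If all requests are feasible, the competitive ratio is
$O(\log n\log\log n)$ and capacities are exceeded by a factor of at most
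$8\Lambda$.
\end{enumerate}
In the setting of Part~1 with $\rho=n$, every monotone all-or-nothing
algorithm that respects the capacities, even a randomized one, has
worst-case ratio $\Omega(\log^2n/\log\log n)$ against $\LP(\infty)$.
\end{theorem}

\section{Dual Formulation}
\subsection{Edge Lengths}
Given lengths $\ell_e>0$, let $W\eqdf\sum_ec_e\ell_e$. The \emph{cost} of
a flow $g$ is $\sum_e\ell_eg(e)$.

\begin{lemma}\label{lem:minimax}
Let $\mathcal F$ be a compact convex set of routings, and let
$\mathcal M$ be a nonempty compact set of traffic matrices. Put
$U_e(f)\eqdf\max_{M\in\mathcal M}\sum_{uv}M_{uv}f_{uv}(e)$. Suppose that
for all positive lengths some $f\in\mathcal F$ satisfies
$\sum_e\ell_eU_e(f)\le\alpha W$. Then some $f\in\mathcal F$ has
congestion at most $\alpha$ on every $M\in\mathcal M$.
\end{lemma}
\begin{proof}
For a probability vector $p$ on $E$, the function $\sum_ep_eU_e(f)/c_e$
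is continuous, convex in $f$, and linear in $p$. Taking $\ell_e=p_e/c_e$
shows that its minimum over $f$ is at most $\alpha$ for every positive
$p$. By continuity this holds for every $p$. Apply the minimax theorem.
\end{proof}

\subsection{Marginal Costs}
Fix positive lengths. For $0\le d\le\lambda(u,v)$, let $\cost_{uv}(d)$ be
the least cost of a $u$--$v$ flow of value $d$ within the capacities.
This function is convex and piecewise linear. It vanishes at $0$ and
never exceeds $W$. Let $\Phi_{uv}(d)>0$ be its left derivative at $d>0$.
By convexity, $\cost_{uv}(d)/d\le\Phi_{uv}(d)$.

Given $\varphi:V\to\mathbb R$, an edge $e=xy$ is \emph{stretched} if
$|\varphi(x)-\varphi(y)|>\ell_e$. It \emph{crosses level} $\theta$ if
exactly one of $\varphi(x),\varphi(y)$ is at most $\theta$.

\begin{lemma}\label{lem:potential}
For $0<d<\lambda(u,v)$ there is a potential $\varphi$ with
$\varphi(v)-\varphi(u)\ge\Phi_{uv}(d)$ such that, for each
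$\theta\in[\varphi(u),\varphi(v))$, the stretched edges crossing level
$\theta$ have total capacity at most $d$.
\end{lemma}
\begin{proof}
Replace each edge by two opposite arcs with the same capacity and length.
This does not change $\cost_{uv}$. Linear programming duality gives
\[
\cost_{uv}(d)=\max_\varphi\Big[d\,(\varphi(v)-\varphi(u))
-\sum_{e=xy}c_e\max\{0,|\varphi(x)-\varphi(y)|-\ell_e\}\Big].
\]
Take an optimal flow and an optimal $\varphi$. The same $\varphi$ bounds
$\cost_{uv}(d')$ from below for all $d'$. So $\varphi(v)-\varphi(u)$ is a
subgradient at $d$, and is at least $\Phi_{uv}(d)$.

By complementary slackness, flow runs from $x$ to $y$ along $e$ only if
$\varphi(y)-\varphi(x)\ge\ell_e$, and every stretched edge is saturated
in the direction of increasing potential. Thus no flow enters
$\{x:\varphi(x)\le\theta\}$, and exactly $d$ units leave it. These units
saturate all stretched edges that cross level $\theta$.
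\end{proof}

\section{The Routing Algorithm}\label{sec:alg}
The algorithm receives positive lengths $\ell$ and a parameter
$\eta\in(0,1)$. It builds a hierarchy of clusters, selects portals in
them, and outputs a routing.

\subsection{Preliminaries}
For distinct nodes $u,v$, let
\[
d_{uv}\eqdf(1-\eta)\,\frac{\lambda(u,v)}2,\qquad
\Phi(u,v)\eqdf\Phi_{uv}(d_{uv}).
\]
Let $g_{uv}$ be a min-cost flow of value $d_{uv}$, divided by $d_{uv}$.
This unit flow is $\frac2{1-\eta}$-spread and costs at most $\Phi(u,v)$.
We set $g_{vv}=0$.

\paragraph{Notation.}
For a nonempty $C\subseteq V$, let $\Delta_C$ be the maximum of
$\Phi(u,v)$ over distinct $u,v\in C$, or $0$ if $|C|=1$. Define
\[
\vol(C)\eqdf\frac{|C|}n\,W+\sum_{e\text{ inside }C}c_e\ell_e,\qquad
\Psi(C)\eqdf\vol(C)\ln\frac{n\,\vol(C)}W.
\]
Then $\Psi(V)=2W\ln(2n)$, and $\Psi$ vanishes on singletons. Finally, let
\[
\kappa\eqdf2\ln\log_2(2n),\qquad K\eqdf2\kappa\ln(2n)=O(\log n\log\log n).
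\]

\subsection{The Hierarchy}
Start with the cluster $V$. Split each cluster $C$ with $|C|\ge2$ as
follows, and recurse on both sides.
\begin{enumerate}
\item Choose $u,v\in C$ with $\Phi(u,v)=\Delta_C$. Put
$\lambda_C\eqdf\lambda(u,v)$.
\item Let $\varphi$ be the potential of Lemma~\ref{lem:potential} for
$u$, $v$ and $d_{uv}$, computed in the whole network.
\item For $\theta\in[\varphi(u),\varphi(v))$, let
$S_\theta\eqdf\{x\in C:\varphi(x)\le\theta\}$. Let $N(\theta)$ be the
capacity of the \emph{unstretched} edges inside $C$ that cross level
$\theta$. Choose $\theta$ with
\begin{equation}\label{eq:split}
\Delta_C\,N(\theta)\le\kappa\big(\Psi(C)-\Psi(S_\theta)-\Psi(C\setminus S_\theta)\big).
\end{equation}
\item Split $C$ into $S_\theta$ and $C\setminus S_\theta$. Put
$N_C\eqdf N(\theta)$.
\end{enumerate}
Lemma~\ref{lem:split} below shows that a suitable $\theta$ exists.

For $\Delta>0$, let $\PP(\Delta)$ be the partition of $V$ into the
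maximal clusters $C$ with $\Delta_C\le\Delta$. Let $X(\Delta)$ be the
capacity of the edges between different parts. The partitions become
coarser as $\Delta$ grows, so $X$ is nonincreasing.

For an integer $i$, write $\PP_i\eqdf\PP(2^i)$ and $X_i\eqdf X(2^i)$. Fix
$i_0$ such that $\PP_{i_0}$ consists of singletons. Let $i_1$ be the
least integer with $\PP_{i_1}=\{V\}$.

\subsection{The Portals}
Fix a Gomory--Hu tree $\tau$ of $G$~\cite{GH}. This is a weighted tree on
$V$ with two properties. Deleting a tree edge $a$ splits $V$ into the two
sides of a cut of $G$, whose capacity is the weight $w_a$. Moreover,
$\lambda(u,v)$ is the least weight on the tree path from $u$ to $v$.

Let $C\in\PP_i$, where $i_0<i\le i_1$. Its \emph{children} are the parts
of $\PP_{i-1}$ contained in $C$; there may be only one. For $v\in C$, let
\[
\sigma(v)\eqdf\max\{\lambda(v,u):u\in V\text{ lies outside the child containing }v\}.
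\]
For $v\notin C$, let $\sigma(v)\eqdf0$. Let $B_C$ be the capacity of the
edges that have exactly one end in some child of $C$. The next lemma is
proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:portals}
There is a set $Z_C$ of edges of $\tau$, and a node $y_R\in R\cap C$ for
each component $R$ of $\tau-Z_C$, such that:
\begin{enumerate}[(i)]
\item $\lambda(v,y_R)\ge(1-\eta)\sigma(v)$ for every $v\in R$.
\item If $a\in Z_C$ joins $R$ and $R'$, then $\lambda(y_R,y_{R'})=w_a$.
\item The total weight $w(Z_C)$ is at most $B_C/\eta$.
\end{enumerate}
\end{lemma}

We call the components the \emph{regions} of $C$, and $y_R$ the
\emph{portal} of $R$. The lemma is applied separately at each level. For
$v\in C\in\PP_i$, let $y_i(v)$ be the portal of the region of $C$ that
contains $v$. Let $y_{i_0}(v)\eqdf v$.

\subsection{The Routes}
Flows are concatenated by the following standard cut argument. It takes a
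maximum where ordinary concatenation takes a sum.

\begin{observation}\label{obs:concat}
For every sequence $s=z_0,z_1,\dots,z_q=t$ with $s\ne t$, there is a unit
$s$--$t$ flow $f$ with $f(e)\le\max_hg_{z_{h-1}z_h}(e)$ for all $e$.
\end{observation}
\begin{proof}
Regard the right-hand side as a capacity. Every $s$--$t$ cut separates
two consecutive nodes, so its capacity is at least one. Apply the
max-flow min-cut theorem.
\end{proof}

Given $s\ne t$, let $k$ be the least level at which they lie in a common
part $C$. Their sequence consists of three pieces:
\begin{enumerate}
\item the nodes $s=y_{i_0}(s),y_{i_0+1}(s),\dots,y_k(s)$;
\item the portals of the regions of $C$ visited by the tree path from $s$
to $t$, in order;
\item the nodes $y_k(t),y_{k-1}(t),\dots,y_{i_0}(t)=t$.
\end{enumerate}
The algorithm outputs the flow $f_{st}$ given by
Observation~\ref{obs:concat}. We call a step between $y_{i-1}(\cdot)$ and
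$y_i(\cdot)$ a \emph{vertical hop} of level $i$. A step in the second
piece is a \emph{horizontal hop} of level $k$.

\section{Analysis}
We first bound the capacity cut by the hierarchy.

\begin{lemma}\label{lem:split}
Some $\theta\in[\varphi(u),\varphi(v))$ satisfies~\eqref{eq:split}.
\end{lemma}
\begin{proof}
Place the mass $\vol(C)$ on the real line. Each node $x\in C$ puts $W/n$
at $\varphi(x)$. Each edge $e=xy$ inside $C$ spreads $c_e\ell_e$
uniformly between $\varphi(x)$ and $\varphi(y)$, as a point mass if they
coincide. Let $p(\theta)$ be the fraction of the mass in
$(-\infty,\theta]$. The masses of $u$ and $v$ ensure that
$\frac1{2n}\le p(\theta)\le1-\frac1{2n}$. An unstretched edge has density
at least $c_e$ at the levels it crosses. Hence
$\vol(C)\,p'(\theta)\ge N(\theta)$ for all but finitely many $\theta$.

Let $H(p)\eqdf-p\ln p-(1-p)\ln(1-p)$. Since $p(\theta)$ is nondecreasing,
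\[
\int_{\varphi(u)}^{\varphi(v)}\frac{N(\theta)\,d\theta}{\vol(C)H(p(\theta))}
\le\int_{1/(2n)}^{1-1/(2n)}\frac{dp}{H(p)}
\le2\int_{1/(2n)}^{1/2}\frac{dp}{p\ln(1/p)}=\kappa.
\]
The first integral is over an interval of length at least $\Delta_C$. So
some $\theta$ satisfies $\Delta_CN(\theta)\le\kappa\vol(C)H(p)$, where
$p=p(\theta)$.

The function $\psi(z)\eqdf z\ln(nz/W)$ is increasing for $z\ge W/n$.
Also, $\vol(S_\theta)\le p\vol(C)$ and
$\vol(C\setminus S_\theta)\le(1-p)\vol(C)$. Therefore
\begin{align*}
\vol(C)H(p)&=\psi(\vol(C))-\psi(p\vol(C))-\psi((1-p)\vol(C))\\
&\le\Psi(C)-\Psi(S_\theta)-\Psi(C\setminus S_\theta).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:cut}
$\displaystyle\int_0^\infty X(\Delta)\,d\Delta\le KW/\eta$.
\end{lemma}
\begin{proof}
Fix $\Delta>0$. The clusters with $\Delta_C>\Delta$ are the internal
nodes of a binary tree whose leaves are the parts of $\PP(\Delta)$. By
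Lemma~\ref{lem:potential}, the split of $C$ cuts stretched edges of
capacity at most $(1-\eta)\lambda_C/2$. Thus
\begin{equation}\label{eq:X}
X(\Delta)\le\sum_{C:\,\Delta_C>\Delta}N_C+\frac{1-\eta}2\sum_{C:\,\Delta_C>\Delta}\lambda_C.
\end{equation}

Play a knockout tournament among the parts along this tree. In each
match, the part $S$ with the larger boundary $c(\delta(S))$ advances, with
ties broken arbitrarily. Consider the match at $C$, and let $u,v$ be the
pair that defined its split. The parts containing $u$ and $v$ lie on
opposite sides, and both have boundary at least $\lambda_C$. So both
contestants, including the loser, have boundary at least $\lambda_C$. A
part loses at most once, and hence
\[
\sum_{C:\,\Delta_C>\Delta}\lambda_C\le\sum_{S\in\PP(\Delta)}c(\delta(S))=2X(\Delta).
\]
Substituting into~\eqref{eq:X} gives
$\eta X(\Delta)\le\sum_{C:\,\Delta_C>\Delta}N_C$. Now integrate over
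$\Delta$ and use~\eqref{eq:split}, whose right-hand sides telescope:
\[
\eta\int_0^\infty X(\Delta)\,d\Delta\le\sum_C\Delta_CN_C\le\kappa\Psi(V)=KW.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:marginal}
Every routable matrix $M$ satisfies, for all positive lengths and all
$\eta\in(0,1)$,
\[
\sum_{uv}M_{uv}\,\Phi_{uv}\Big((1-\eta)\frac{\lambda(u,v)}2\Big)\le\frac{KW}\eta.
\]
In particular, $M$ has a $4$-spread routing of congestion at most $2K$.
\end{lemma}
\begin{proof}
The pairs with $\Phi(u,v)>\Delta$ are separated by $\PP(\Delta)$. Since
$M$ is routable, their total traffic is at most $X(\Delta)$. Integrate
over $\Delta$ and apply Lemma~\ref{lem:cut}. For the last claim, take
$\eta=1/2$ and use the flows $g_{uv}$ in Lemma~\ref{lem:minimax}, with
$\mathcal M=\{M\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts 1--3]
For Part~1, fix positive lengths and run the algorithm of
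Section~\ref{sec:alg} with $\eta=\eps/6$.

\medskip\noindent\textbf{Spread.}
Consider a pair $s,t$ and its level $k$. For $i_0<i\le k$, the nodes $s$
and $t$ lie in different parts of $\PP_{i-1}$. Thus
$\sigma(s)\ge\lambda(s,t)$ at level $i$, and
Lemma~\ref{lem:portals}(i) gives
$\lambda(s,y_i(s))\ge(1-\eta)\lambda(s,t)$. The same holds for $t$.
By~\eqref{eq:ultra}, the ends of every vertical hop have connectivity at
least $(1-\eta)\lambda(s,t)$.

A horizontal hop corresponds to an edge $a$ on the tree path from $s$ to
$t$. By Lemma~\ref{lem:portals}(ii), its ends have connectivity
$w_a\ge\lambda(s,t)$. Observation~\ref{obs:concat} therefore gives
\[
f_{st}(e)\le\frac2{(1-\eta)^2}\cdot\frac{c_e}{\lambda(s,t)}
\le\frac2{1-\eps/3}\cdot\frac{c_e}{\lambda(s,t)}
\le(2+\eps)\frac{c_e}{\lambda(s,t)}.
\]

\medskip\noindent\textbf{Competitiveness.}
We give each hop a \emph{reservation}. This is an upper bound, valid for
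every routable matrix, on the traffic of the pairs that use the hop.

For $i>i_0$, let $z_i\eqdf\sum_{C\in\PP_i}w(Z_C)$, and let
$z_{i_0}\eqdf0$. An edge counted in $B_C$ joins two parts of $\PP_{i-1}$,
and is counted for at most two parts $C\in\PP_i$. By
Lemma~\ref{lem:portals}(iii),
\begin{equation}\label{eq:z}
z_i\le2X_{i-1}/\eta.
\end{equation}

There is one horizontal hop for each $C\in\PP_i$ and $a\in Z_C$. The
pairs that use it are separated by the cut of $a$, so we reserve $w_a$.
These reservations total $z_i$ at level $i$.

For the vertical hops of level $i$, partition $V$ into \emph{cells}
according to the value of $(y_{i-1}(v),y_i(v))$. Each cell $S$ has one
hop and lies within one part of $\PP_{i-1}$. A pair uses this hop only if
one of its ends is in $S$ and the other is outside that part. So we
reserve $c(\delta(S))$. An edge between two cells either joins two parts
of $\PP_{i-1}$, or joins two regions of a part of $\PP_{i-1}$ or $\PP_i$.
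An edge between two regions of $C$ lies in the cut of some $a\in Z_C$.
Hence these reservations total at most $2(X_{i-1}+z_{i-1}+z_i)$.

The flow $f_{st}$ is bounded edgewise by the sum of the flows of its
hops. So, under any routable matrix, the load of $e$ is at most the sum
over all hops $xy$ of the reservation times $g_{xy}(e)$. This bound does
not depend on the matrix. Both ends of a hop of level $i$ lie in one part
of $\PP_i$, so its flow costs at most $2^i$. Let $\mathcal M$ be the set
of all routable matrices. Using~\eqref{eq:z},
\[
\sum_e\ell_eU_e(f)\le\sum_{i=i_0+1}^{i_1}2^i\,(2X_{i-1}+2z_{i-1}+3z_i)
\le\frac{32}\eta\sum_{i\in\mathbb Z}2^iX_i.
\]
Since $X$ is nonincreasing,
$\sum_i2^iX_i\le2\int_0^\infty X(\Delta)\,d\Delta$. By
Lemma~\ref{lem:cut}, $\sum_e\ell_eU_e(f)\le64KW/\eta^2$. The
$(2+\eps)$-spread routings form a polytope, so Lemma~\ref{lem:minimax}
proves Part~1.

\medskip\noindent\textbf{The threshold $\mu=2$.}
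Fix a routable $M$ and positive lengths. Write $\lambda=\lambda(u,v)$.
The cheapest $2$-spread unit flow between $u$ and $v$ costs
\[
D_{uv}\eqdf\frac{\cost_{uv}(\lambda/2)}{\lambda/2}
=\int_0^1\Phi_{uv}\Big((1-\eta)\frac\lambda2\Big)\,d\eta.
\]
For $\eta\ge n^{-2}$ we use Lemma~\ref{lem:marginal}. For smaller $\eta$,
convexity bounds the integrand by
$\cost_{uv}(\lambda)/(\lambda/2)\le2W/\lambda$. There are at most $n^2/2$
pairs, and each has $M_{uv}\le\lambda$. Consequently,
\begin{equation}\label{eq:two}
\sum_{uv}M_{uv}D_{uv}\le n^{-2}\cdot n^2W+\int_{n^{-2}}^1\frac{KW}\eta\,d\eta
=(1+2K\ln n)\,W.
\end{equation}
Lemma~\ref{lem:minimax} with $\mathcal M=\{M\}$ proves Part~2.

\medskip\noindent\textbf{Maximum flows.}
Route every pair along a scaled maximum flow. The congestion on a
routable $M$ is at most $\sum_{uv}M_{uv}/\lambda(u,v)$. Assign each pair
to a lightest edge $a$ on its path in $\tau$. The pairs assigned to $a$
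have connectivity $w_a$ and total traffic at most $w_a$. The sum is
therefore at most $n-1$, which proves Part~3.
\end{proof}

The upper bounds on $\Gamma$ follow from Observation~\ref{obs:gap}. The
lower bounds are proved in Section~\ref{sec:lower}.

\begin{rem}
Being $\mu$-spread is a set of linear bounds on the edge flows. Adding
them to the linear program of~\cite{ACFKR} computes the best
$\mu$-spread oblivious routing. Thus a routing as in Part~1 can be found
in polynomial time.
\end{rem}

\section{Online Requests}
We use exponential prices as in~\cite{AAP}, with a min-cost flow oracle
as in~\cite{EM}. The new ingredient is Lemma~\ref{lem:marginal}, which
bounds the benefit of the rejected requests.

Let $F(e)$ be the current load of $e$. Its price is
$x_e\eqdf(2^{\Lambda F(e)/c_e}-1)/n$. Let $\pi_j\eqdf b_j/d_j$. Request
$r_j$ is processed as follows.
\begin{enumerate}
\item Compute a flow $g_j\in\Pi_j(\frac1{2\Lambda})$ of least price
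$\sum_ex_eg_j(e)$.
\item If its price exceeds $\pi_j$, reject $r_j$.
\item Otherwise, discard the paths of $g_j$ whose price exceeds $2\pi_j$.
Rescale the rest to a unit flow $f_j$, and serve $r_j$ by $d_jf_j$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:online}, Parts 1 and 2]
Under the assumption of Part~1, $\Pi_j(\frac1{2\Lambda})$ contains every
$4$-spread $s_j$--$t_j$ flow. In particular, it is nonempty. By Markov's
inequality, Step~3 discards at most half of $g_j$. Hence
$d_jf_j(e)\le c_e/\Lambda$. Only paths of above-average price are
discarded, so the price of $f_j$ is at most $\pi_j$.

\medskip\noindent\textbf{Feasibility.}
If $f_j$ uses $e$, then $x_e\le2\rho$ beforehand. This means that
$F(e)\le(1-1/\Lambda)c_e$. The load afterwards is at most $c_e$.

\medskip\noindent\textbf{Competitiveness.}
We have $2^z-1\le z$ on $[0,1]$, and $\sum_ef_j(e)\le n$. So serving
$r_j$ increases $\sum_ec_ex_e$ by at most
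\[
\Lambda d_j\sum_e\Big(x_e+\frac1n\Big)f_j(e)\le\Lambda d_j(\pi_j+1)\le2\Lambda b_j.
\]
If $A$ is the benefit earned, the final prices thus satisfy
$\sum_ec_ex_e\le2\Lambda A$.

Let $y$ be a fractional optimum. By Lemma~\ref{lem:marginal}, its traffic
matrix has a $4$-spread routing $f^*$ of congestion at most $2K$. Prices
never decrease. So if $r_j$ was rejected, the final price of
$f^*_{s_jt_j}$ exceeds $\pi_j$. It follows that
\begin{equation}\label{eq:rej}
\sum_{j\text{ rejected}}y_jb_j\le\sum_jy_jd_j\sum_ex_ef^*_{s_jt_j}(e)\le2K\sum_ec_ex_e.
\end{equation}
Hence $\LP(\infty)\le(1+4K\Lambda)A$, proving Part~1.

For Part~2, run the algorithm with capacities $8\Lambda c_e$. Feasible
requests then meet the assumption of Part~1. The bound on the final
prices becomes $\sum_ec_ex_e\le A/4$. Inequality~\eqref{eq:rej}, applied
to the optimum of the original network, gives
$\LP(\infty)\le(1+K/2)A$.
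\end{proof}

\section{Lower Bounds}\label{sec:lower}
\begin{lemma}\label{lem:girth}
If there is a $k$-edge-connected simple graph of girth $g$ with at most
$n$ nodes, then $\Gamma(n,\mu)\ge(1-\mu/k)(g-1)$ for $1\le\mu<k$.
\end{lemma}
\begin{proof}
Give the $m$ edges unit capacities. Between the ends of each edge, place
a request of demand $k$ and benefit $1$. These requests are feasible, and
$\LP(\infty)\ge m/k$. A flow in $\Pi_j(\mu)$ puts at most $\mu/k$ on the
request's own edge. The rest follows paths of at least $g-1$ edges.
Summing the capacity constraints gives $k(1-\mu/k)(g-1)\LP(\mu)\le m$.
\end{proof}

The cycle has $k=2$ and $g=n$. It gives the lower bound of
Theorem~\ref{thm:main} for $\mu<2$.

For all $k\ge2$ and $g\ge3$, there is a $2k$-regular graph of girth at
least $g$ on $N=k^{O(g)}$ nodes~\cite{ES}. Repeatedly split its components
along cuts with fewer than $k$ edges. This removes at most $(k-1)(N-1)$
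of its $kN$ edges, so a nontrivial $k$-edge-connected subgraph remains.
For large $n$ and $k=O(\log n)$, we obtain $k$-edge-connected graphs with
at most $n$ nodes and girth $\Omega(\log n/\log k)$. Taking
$k=\lceil2\mu\rceil$ completes the proof of Theorem~\ref{thm:main}.

\paragraph{Online algorithms.}
Let $\rho=n$. Take such a graph with $k=\lceil16\Lambda\rceil$, $m$
unit-capacity edges, and girth $g=\Omega(\log n/\log\log n)$. The input
has phases $i=0,\dots,\lfloor\log_2\rho\rfloor$. Phase $i$ presents, for
each edge, a request of demand $2$ and benefit $2^{i+1}$ between its
ends. The assumption of Part~1 of Theorem~\ref{thm:online} holds. After
phase $i$, we have $\LP(\infty)\ge2^im$.

A served request sends at least one unit along paths of at least $g-1$
edges. So at most $m/(g-1)$ requests are ever served. Let $q_h$ be the
expected number served in phase $h$. Since the input may end after any
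phase, a ratio of $\alpha$ requires
$\sum_{h\le i}2^{h+1}q_h\ge2^im/\alpha$ for all $i$. Dividing by $2^i$
and summing over $i$ gives $4\sum_hq_h\ge m\log_2\rho/\alpha$. Thus
$\alpha\ge\frac14(g-1)\log_2\rho$, which completes the proof of
Theorem~\ref{thm:online}.

\paragraph{Directed networks.}
Take $q$ pairs $s_i,t_i$ and two further nodes $x,y$. The arcs $s_ix$,
$xy$ and $yt_i$ have capacity $1$, and the arcs $s_it_i$ have capacity
$1/(2\mu)$. Traffic $1/(2\mu)$ for each pair is routable. A $\mu$-spread
flow puts at most half of it on the direct arc. So $xy$ carries at least
$q/(4\mu)=\Omega(n/\mu)$.

\section{Further Extensions}
\paragraph{Equal demands.}
When all demands are equal, a different argument removes the factor
$\log\log n$. The resulting routing depends on the matrix.

\begin{theorem}\label{thm:equal}
Let $G$ be undirected, $d>0$ and $\eps\in(0,1]$. Let $M$ be a routable
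matrix supported on pairs with $\lambda(u,v)\ge d$. These pairs have unit
flows with $f_{uv}(e)\le(2+\eps)c_e/d$ for all $e$, whose congestion on
$M$ is $O(\eps^{-1}\log n)$.
\end{theorem}
\begin{proof}
Fix positive lengths. We route in a random subgraph made of a forest and
some sampled paths.

The vector $c/d$ has weight at least one on each cut that separates a
pair in the support of $M$. Goemans and Williamson~\cite{GW} show that,
for any nonnegative edge costs, some forest connecting all these pairs
costs at most twice any such vector. By the minimax theorem, there is a
random forest $T$ connecting all these pairs with
$\Pr[e\in T]\le2c_e/d$ for all $e$.

Decompose a feasible flow for $M$ into paths $Q_i$ carrying amounts
$m_i$. By repeating paths, assume that $p_i\eqdf\eps m_i/d\le1$. Form a
multigraph $J$ from $T$ as follows. Independently for each $i$, with
probability $p_i$, add a \emph{chord} $i$ between the ends of $Q_i$, with
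the length of $Q_i$. The total length $\ell(J)$ has expectation at most
$(2+\eps)W/d$.

Send each pair along a shortest path in $J$, expand the chords, and erase
loops. Averaging over $J$ defines $f_{uv}$. An edge is used only if it
lies in $T$ or in a sampled path. Hence $f_{uv}(e)\le(2+\eps)c_e/d$.

We bound the cost by a standard leave-one-out argument. Let $L_i$ be the
distance between the ends of $Q_i$ in $J$ without chord $i$. It is
independent of whether $i$ is sampled. So the cost of routing $M$ is at
most
\[
\sum_im_i\,\mathbb E[L_i]=\frac d\eps\,\mathbb E\Big[\sum_{i\text{ sampled}}L_i\Big].
\]
By Lemma~\ref{lem:minimax}, it remains to show that the last sum is
always $O(\log n)\,\ell(J)$.

The multigraph $J$ has a cycle basis of total length $O(\log n)\,\ell(J)$.
This is due to Rizzi~\cite{Ri}, and we recall the construction.
Repeatedly remove nodes of degree at most one. Regard each maximal chain
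through nodes of degree two as a single edge. Every remaining component
is a single loop or has minimum degree at least three. It therefore has a
cycle made of $O(\log n)$ chains. Record such a cycle, delete its longest
chain, and repeat. Each deletion lowers the dimension of the cycle space
by one, and the deleted chain lies in no later cycle. So the recorded
cycles form a basis. Each is at most $O(\log n)$ times as long as its
deleted chain.

The ends of every chord are connected in the forest $T$. Hence the
incidence matrix of basis cycles against chords is square and nonsingular
over $\mathbb F_2$. A nonzero term of its determinant assigns to each
chord $i$ a distinct basis cycle through $i$. That cycle has length at
least $L_i$, as required.
\end{proof}

Together with Lemma~\ref{lem:girth}, this shows that the worst-case ratio
$\LP(\infty)/\LP(\mu)$ for feasible requests of equal demand is
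$\Theta(\log n)$, for every fixed $\mu>2$. For equal demands, it also
removes the factor $\log\log n$ from both upper bounds of
Theorem~\ref{thm:online}. To see this, use it in~\eqref{eq:rej} with
$\eps=1$, taking $d=8\Lambda d_j$ in Part~1 and $d=d_j$ in Part~2.

\paragraph{Edge-disjoint paths.}
With unit capacities, the threshold can be stated in terms of path counts.

\begin{theorem}\label{thm:paths}
In an undirected multigraph with unit capacities, every routable matrix
has a routing of congestion $O(\log^2n\log\log n)$ in which each pair
$u,v$ uses a $\lceil\lambda(u,v)/2\rceil$-route flow.
\end{theorem}
\begin{proof}
Fix positive lengths. Write $\lambda=\lambda(u,v)$ and
$h=\lceil\lambda/2\rceil$. The function $\cost_{uv}$ is nonnegative and
is linear on $[h-1,h]$. Since $\lambda/2\ge h-1/2$, we get
$\cost_{uv}(h)\le2\cost_{uv}(\lambda/2)$. An integral min-cost flow of
value $h$ consists of $h$ edge-disjoint paths. Their average is a unit
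flow of cost at most $2D_{uv}$. Now apply~\eqref{eq:two} and
Lemma~\ref{lem:minimax} to the convex hull of these routings.
\end{proof}

The number of paths cannot be raised by one. Replace each edge of a cycle
by $h$ parallel edges, so that $\lambda=2h$, and let neighbors exchange
$h$ units. An $(h+1)$-route flow sends at least a $1/(h+1)$ fraction the
long way around. The congestion is then at least $(n-1)/(h+1)$.

\begin{thebibliography}{ACFKR04}
\small
\bibitem[AAP93]{AAP} B.~Awerbuch, Y.~Azar, and S.~Plotkin.
Throughput-competitive on-line routing. \emph{FOCS}, 1993.

\bibitem[ACF+04]{ACFKR} Y.~Azar, E.~Cohen, A.~Fiat, H.~Kaplan, and
H.~R\"acke. Optimal oblivious routing in polynomial time.
\emph{J. Comput. Syst. Sci.} 69, 2004.

\bibitem[BC10]{BC} S.~Barman and S.~Chawla. Region growing for
multi-route cuts. \emph{SODA}, 2010.

\bibitem[BCH+08]{BCHKS} H.~Bruhn, J.~\v{C}ern\'y, A.~Hall, P.~Kolman, and
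J.~Sgall. Single source multiroute flows and cuts on uniform capacity
networks. \emph{Theory of Computing} 4, 2008.

\bibitem[CCL+20]{CCL} A.~Chaturvedi, C.~Chekuri, M.~Liu, A.~W. Richa,
M.~Rost, S.~Schmid, and J.~Weber. Improved throughput for all-or-nothing
multicommodity flows with arbitrary demands. arXiv:2005.04533.

\bibitem[CKS13]{CKS} C.~Chekuri, S.~Khanna, and F.~B. Shepherd. The
all-or-nothing multicommodity flow problem. \emph{SIAM J. Comput.}
42(4):1467--1493, 2013.

\bibitem[CMVZ12]{CMVZ} J.~Chuzhoy, Y.~Makarychev, A.~Vijayaraghavan, and
Y.~Zhou. Approximation algorithms and hardness of the $k$-route cut
problem. \emph{SODA}, 2012.

\bibitem[EM12]{EM} G.~Even and M.~Medina. Online multi-commodity flow
with high demands. arXiv:1201.5030.

\bibitem[ENRS00]{ENRS} G.~Even, J.~Naor, S.~Rao, and B.~Schieber.
Divide-and-conquer approximation algorithms via spreading metrics.
\emph{J. ACM} 47, 2000.

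\bibitem[ES63]{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen
gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z.
Martin-Luther-Univ. Halle-Wittenberg} 12, 1963.

\bibitem[GH61]{GH} R.~E. Gomory and T.~C. Hu. Multi-terminal network
flows. \emph{J. SIAM} 9, 1961.

\bibitem[GSS15]{GSS} G.~Guruganesh, L.~Sanit\`a, and C.~Swamy. Improved
region-growing and combinatorial algorithms for $k$-route cut problems.
\emph{SODA}, 2015.

\bibitem[GW95]{GW} M.~X. Goemans and D.~P. Williamson. A general
approximation technique for constrained forest problems.
\emph{SIAM J. Comput.} 24, 1995.

\bibitem[Kis96]{Ki} W.~Kishimoto. A method for obtaining the maximum
multiroute flows in a network. \emph{Networks} 27, 1996.

\bibitem[NW61]{NW} C.~St.~J.~A. Nash-Williams. Edge-disjoint spanning
trees of finite graphs. \emph{J. London Math. Soc.} 36, 1961.

\bibitem[Rac08]{Ra} H.~R\"acke. Optimal hierarchical decompositions for
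congestion minimization in networks. \emph{STOC}, 2008.

\bibitem[Riz09]{Ri} R.~Rizzi. Minimum weakly fundamental cycle bases are
hard to find. \emph{Algorithmica} 53, 2009.

\bibitem[Sey95]{Se} P.~D. Seymour. Packing directed circuits
fractionally. \emph{Combinatorica} 15, 1995.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:portals}}\label{app}
\begin{proof}
Scan the edges of $\tau$ in nondecreasing order of weight. Removing the
scanned edge $a$ would split its current component into two. Delete $a$
if each of the two contains a node $v$ with $(1-\eta)\sigma(v)>w_a$. Let
$Z_C$ be the set of deleted edges. In each final component $R$, let $y_R$
maximize $\sigma$, and put $\sigma_R\eqdf\sigma(y_R)$.

We claim that
\begin{equation}\label{eq:light}
w_a<(1-\eta)\sigma_R\qquad\text{for every }a\in Z_C\text{ incident to }R.
\end{equation}
The last such edge to be deleted had $R$ as one of its two sides, so it
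satisfies~\eqref{eq:light}. The earlier ones are no heavier, and the
claim follows. If $Z_C$ is empty, then $R=V$ contains $C$. In either case
$\sigma_R>0$, so $y_R\in C$.

\medskip\noindent\textbf{Property (i).}
Let $a$ lie on the tree path from $v\in R$ to $y_R$. When $a$ was
scanned, $v$ and $y_R$ were on opposite sides of it in the same
component. Since $a$ was kept,
$w_a\ge(1-\eta)\min\{\sigma(v),\sigma_R\}=(1-\eta)\sigma(v)$.

\medskip\noindent\textbf{Property (ii).}
The edge $a$ is the only deleted edge on the tree path from $y_R$ to
$y_{R'}$. A lighter edge on this path would have been scanned while the
path was intact. By~\eqref{eq:light}, the nodes $y_R$ and $y_{R'}$ would
then have caused its deletion. Hence $a$ is a lightest edge on the path.

\medskip\noindent\textbf{Property (iii).}
For a region $R$, choose $u$ outside the child containing $y_R$ with
$\lambda(y_R,u)=\sigma_R$. Every edge on the tree path from $y_R$ to $u$
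has weight at least $\sigma_R$. So $u\in R$ by~\eqref{eq:light}.

Decompose a maximum $y_R$--$u$ flow in $G$ into paths. A path that stays
in $R$ must still leave the child containing $y_R$. It thus uses an edge
that is counted in $B_C$ and has both ends in $R$. Let $B_C(R)$ be the
capacity of such edges. Every other path crosses $\delta(R)$ at least
twice. Each edge of $\delta(R)$ lies in the cut of some $a\in Z_C$
incident to $R$. Therefore
\[
\sigma_R\le B_C(R)+\frac12\sum_{a\in Z_C\text{ incident to }R}w_a.
\]
Summing over the regions gives $\sum_R\sigma_R\le B_C+w(Z_C)$.

The regions and the edges of $Z_C$ form a tree. Root it, and assign each
edge to its lower region. Distinct edges get distinct regions, so
by~\eqref{eq:light},
\[
w(Z_C)\le(1-\eta)\sum_R\sigma_R\le(1-\eta)\big(B_C+w(Z_C)\big).
\]
Hence $w(Z_C)\le B_C/\eta$.
\end{proof}

\end{document}
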